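\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}

\begin{document}
\title{Sub-Nyquist Cyclic Spectrum Recovery:\\ A Short Proof by Row Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclostationary detection allows a cognitive radio to find weak transmissions in stationary noise. Cohen and Eldar showed that the cyclic spectrum of a signal with $K$ occupied bands is determined by $M>8K/5$ low rate channels, for any full spark sampling matrix. In this work, we give a short proof of their theorem. We row reduce the sampling matrix, count non zero entries and apply the definition of spark twice. No rank inequality is needed. The count only requires $M\geq(4K+2)/3$, so that the sufficient rate drops from $8/5$ to about $4/3$ of the Landau rate. For non sparse signals with $N$ spectral slices, the same argument requires $M\geq(N+7)/2$, or about half the Nyquist rate. It follows that the condition $M>4N/5$, stated by Cohen and Eldar for this setting, is sufficient except for three small pairs $(M,N)$, for which we give counterexamples.
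\end{abstract}

\section{Introduction}

Spectrum sensing for cognitive radio calls for low sampling rates as well as robustness to noise. The first requirement is met by multicoset sampling \cite{multicoset} and by the modulated wideband converter (MWC) \cite{mwc}. The second is addressed by cyclostationary detection \cite{gardner}, which relies on correlations between distinct frequencies. Modulated signals have such correlations and stationary noise does not. To combine the two, one has to know how many channels $M$ are enough to determine these correlations, which form the cyclic spectrum.

For stationary signals, only the power spectrum is unknown. The authors of \cite{power} show that it can be retrieved at half the Nyquist rate, and at the Landau rate if the signal is sparse. The unknown correlation matrix is then diagonal, and the question concerns the columns of a Khatri-Rao product, as studied in \cite{sidiropoulos}. Sampling rates for the cyclic spectrum were considered in \cite{spawc} and then in \cite{CE}, where the unknown matrix has up to two non zero entries in each of $K$ rows. The main theorem of Cohen and Eldar \cite[Theorem~1]{CE} states that $M>8K/5$ suffices for every full spark sampling matrix. Their proof lists the relevant Kronecker columns according to the overlap of two supports and writes a dependence among them as a vanishing matrix product. It then bounds the rank of each factor and invokes Sylvester's inequality. We know of no other proof.

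General results on Kronecker products do not yield this theorem. The spark formula of \cite{jokar} ignores the shape of the support and leads to $M\geq4K$. The guarantees in \cite{sketch} exploit sparsity within rows and columns, but concern random sampling matrices.

In this work, we replace the rank estimates by a count of non zero entries. The ingredients are classical. We bring the sampling matrix to systematic form, as is customary for maximum distance separable codes \cite[Ch.~11]{codes}. Testing a matrix identity against vectors that annihilate many columns is an idea found in Kruskal's work \cite{kruskal}. Spark is applied to each Kronecker factor in turn in \cite[Theorem~3.1]{jokar}, and the rows of the intermediate product are viewed as null vectors in \cite[Proposition~1]{power}. Our observation is that, with suitable pivots, these rows are too sparse to be non zero null vectors.

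Our contributions are the following:
\begin{itemize}
\item \textbf{Short proof} - Theorem~1 of \cite{CE} is obtained directly from the definition of spark, with no auxiliary lemma.
\item \textbf{Lower sampling rate} - the proof holds under the weaker condition $3M\geq4K+2$.
\item \textbf{Non sparse signals} - another choice of pivots gives the condition $2M\geq N+7$. We also determine exactly when the condition $M>4N/5$, which appears in \cite{CE} after the main theorem, is sufficient.
\end{itemize}

Sections~\ref{sec:model} and \ref{sec:samp} recall the signal model and the sampling stage. Section~\ref{sec:rec} contains the recovery conditions and their proofs.

\section{Cyclostationary Multiband Model}
\label{sec:model}

\subsection{Signal Model}

We adopt the setting of \cite{CE}. A real signal $x(t)$ with Nyquist rate $f_{\text{Nyq}}$ consists of stationary noise and at most $N_{\text{sig}}\geq1$ uncorrelated cyclostationary transmissions. Each transmission occupies two symmetric bands of width at most $B$, at unknown locations. The number of bands is thus bounded by $K=2N_{\text{sig}}\geq2$, and the corresponding Landau rate is $f_{\text{Landau}}=KB$. In terms of the Fourier transform $X(f)$, the cyclic spectrum is
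\begin{equation}
S_x^{\alpha}(f)=\mathbb{E}\left[X(f+\alpha/2)X^*(f-\alpha/2)\right].
\end{equation}
The noise affects only $\alpha=0$.

\subsection{Goal}

We seek conditions under which the exact correlations of the samples determine $S_x^{\alpha}(f)$. As in \cite{CE}, perfect recovery refers to the cyclic frequencies $\alpha$ that are not multiples of the sampling rate of one channel.

\section{Sub-Nyquist Sampling}
\label{sec:samp}

Multicoset sampling and the MWC both use $M$ channels of rate $f_s\geq B$. Cut the spectrum into $N=f_{\text{Nyq}}/f_s$ slices and stack them in a vector $\mathbf{x}(\tilde f)$. The spectra of the samples are then given by \cite{multicoset,mwc}
\begin{equation}\label{eq:samp}
\mathbf{z}(\tilde f)=\A\mathbf{x}(\tilde f),\qquad \tilde f\in[0,f_s],
\end{equation}
where $\A\in\mathbb{C}^{M\times N}$ is known and $M\leq N$.

We call $\A$ full spark if $\text{spark}(\A)=M+1$, that is, if any $M$ of its columns are linearly independent. Let $\|\bv\|_0$ be the number of non zero entries of $\bv$, and call $\bv$ $M$-sparse if $\|\bv\|_0\leq M$. The definition then reads
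\begin{equation}\label{eq:spark}
\A\bv=\0\ \text{ and }\ \|\bv\|_0\leq M\quad\Longrightarrow\quad\bv=\0.
\end{equation}

\section{Cyclic Spectrum Reconstruction}
\label{sec:rec}

\subsection{Structure of the Correlation Matrices}

Fix a shift $0<a<f_s$ and a frequency $\tilde f\in[0,f_s-a]$. Let $\R_{\mathbf x}=\mathbb{E}[\mathbf{x}(\tilde f)\mathbf{x}^H(\tilde f+a)]$, and define $\R_{\mathbf z}$ in the same way. The entries of $\R_{\mathbf x}$ are the values of the cyclic spectrum that we wish to find. From (\ref{eq:samp}),
\begin{equation}\label{eq:sys}
\R_{\mathbf z}=\A\R_{\mathbf x}\A^H.
\end{equation}
The supports $\Omega\subseteq\{1,\dots,N\}^2$ allowed for $\R_{\mathbf x}$ are specified by Conclusions~1--4 of \cite{CE}. We retain only the following parts of that specification, which serve as our hypotheses.
\begin{itemize}
\item \textbf{P1:} Every $(i,j)\in\Omega$ satisfies $|i-j|\leq1$ or $|i+j-N-1|\leq1$.
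\item \textbf{P2:} $\Omega$ has at most two positions in each row.
\item \textbf{P3:} $\Omega$ has at most two positions in each column.
\item \textbf{P4:} $\Omega$ meets at most $K$ rows.
\end{itemize}
For non sparse signals, \textbf{P4} is dropped.

For any set of positions $\Omega$, let $\mathbf{\Phi}_{\Omega}$ have one column $\bar{\mathbf a}_j\otimes\mathbf{a}_i$ for each $(i,j)\in\Omega$, where $\mathbf{a}_i$ is the $i$th column of $\A$. The matrices denoted by $\mathbf{\Phi}^W$ in \cite{CE} are the matrices $\mathbf{\Phi}_{\Omega_1\cup\Omega_2}$, where $\Omega_1$ and $\Omega_2$ are allowed supports. Since $\bar{\mathbf a}_j\otimes\mathbf{a}_i=\text{vec}(\mathbf{a}_i\mathbf{a}_j^H)$, the matrix $\mathbf{\Phi}_{\Omega}$ has full column rank if and only if $\D=\0$ is the only matrix supported in $\Omega$ for which
\begin{equation}\label{eq:null}
\A\D\A^H=\0.
\end{equation}

\subsection{Recovery Conditions for Sparse Signals}

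The following theorem contains \cite[Theorem~1]{CE}.

\begin{theorem}\label{thm:sparse}
Let $\A$ be an $M\times N$ full spark matrix, $M\leq N$, and let $\Omega_1,\Omega_2$ satisfy \textbf{P2}--\textbf{P4} with $K\geq2$. If $3M\geq4K+2$, and in particular if $M>\frac85K$, then $\mathbf{\Phi}_{\Omega_1\cup\Omega_2}$ has full column rank.
\end{theorem}

The second condition implies the first, since it gives $3M>4K+\frac45K>4K+1$.

\begin{proof}
Let $\D$ be supported in $\Omega_1\cup\Omega_2$ and satisfy (\ref{eq:null}). Since $K\geq2$, we have $M\geq4$. By \textbf{P2} and \textbf{P3}, all rows and columns of $\D$ are therefore $M$-sparse.

Let $I_1,I_2$ be the sets of rows met by $\Omega_1,\Omega_2$. Choose a set $T$ of $M$ indices that either contains $I_1\cup I_2$ or is contained in it. The columns of $\A$ indexed by $T$ form an invertible matrix $\A_T$. Replace $\A$ by $\A_T^{-1}\A$, which preserves (\ref{eq:spark}) and (\ref{eq:null}). Each row $\w$ of $\A$ now equals $1$ at one index of $T$ and vanishes on the set $Z$ of the other $M-1$.

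The vector $\w\D$ is $M$-sparse. Indeed, if $T\supseteq I_1\cup I_2$, then it is a row of $\D$. Otherwise $Z\subseteq I_1\cup I_2$, and since $\w\D$ combines only rows of $\D$ outside $Z$, \textbf{P2} and \textbf{P4} give
\begin{align}
\|\w\D\|_0&\leq2|I_1\setminus Z|+2|I_2\setminus Z|\nonumber\\
&\leq2\bigl(2K-(M-1)\bigr)\leq M.\label{eq:count}
\end{align}

From (\ref{eq:null}), $\A(\w\D)^H=\0$, so that $\w\D=\0$ by (\ref{eq:spark}). This holds for every row $\w$, hence $\A\D=\0$. Applying (\ref{eq:spark}) to each column of $\D$ yields $\D=\0$.
\end{proof}

Uniqueness, stated in \cite[Corollary~1]{CE} for $M>\frac85K$, follows at once.

\begin{corollary}\label{cor:sparse}
If $\A$ is full spark, $K\geq2$ and $3M\geq4K+2$, then (\ref{eq:sys}) has at most one solution whose support satisfies \textbf{P2}--\textbf{P4}.
\end{corollary}
\begin{proof}
The difference of two solutions satisfies (\ref{eq:null}) and is supported in the union of their supports. It vanishes by Theorem~\ref{thm:sparse}.
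\end{proof}

We note that \textbf{P3} serves only to make the columns of $\D$ $M$-sparse. For $K=2N_{\text{sig}}$, it may be replaced by \textbf{P1}. A column of $\D$ then has at most $\min(6,2K)$ non zero entries, while $M\geq4$ for $K=2$ and $M\geq6$ for $K\geq4$. The theorem thus also applies if the $K$ active rows are constrained one by one with no condition on the columns, as in the description of the set $\Sigma_{2K}$ in \cite{CE}.

With $f_s=B$ and $M=\lceil(4K+2)/3\rceil\leq N$, the total rate is
\begin{equation}
Mf_s\leq\tfrac43\left(f_{\text{Landau}}+B\right).
\end{equation}
For example, ten transmissions require $28$ channels under Theorem~\ref{thm:sparse}, and $33$ under the condition $M>\frac85K$.

\subsection{Recovery Conditions for Non Sparse Signals}

When every row may be active, we place the pivots at the two ends of the spectrum and use \textbf{P1} for the count.

\begin{theorem}\label{thm:dense}
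Let $\A$ be an $M\times N$ full spark matrix, $M\leq N$, and let $\Omega_1,\Omega_2$ satisfy \textbf{P1} and \textbf{P2}. If $2M\geq N+7$, then $\mathbf{\Phi}_{\Omega_1\cup\Omega_2}$ has full column rank.
\end{theorem}
\begin{proof}
Let $\D$ be supported in $\Omega_1\cup\Omega_2$ and satisfy (\ref{eq:null}). Its columns have at most $6$ non zero entries by \textbf{P1}, and $M\geq7$. Put $p=\lfloor M/2\rfloor$, let $T$ consist of the first $p$ and the last $M-p$ indices, and replace $\A$ by $\A_T^{-1}\A$.

The indices outside $T$ lie in the interval $[p+1,N-p]$, which is invariant under $i\mapsto N+1-i$. By \textbf{P1}, the corresponding rows of $\D$ are all supported in $[p,N-p+1]$, a set of $N-2p+2\leq N-M+3$ columns. For a row $\w$ of $\A$, the vector $\w\D$ combines these rows with one further row of $\D$, which has at most $4$ non zero entries. Therefore,
\begin{equation}
\|\w\D\|_0\leq N-M+7\leq M.
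\end{equation}
As before, (\ref{eq:spark}) gives first $\A\D=\0$ and then $\D=\0$.
\end{proof}

For $N\geq7$ and $M=\lceil(N+7)/2\rceil$, the total rate is
\begin{equation}
Mf_s\leq\tfrac12f_{\text{Nyq}}+4f_s.
\end{equation}
No factor below $1/2$ is valid for all full spark matrices. To see this, let $\A$ consist of $M$ consecutive rows of the $N\times N$ Fourier matrix. For diagonal $\D$, the matrix $\A\D\A^H$ is Toeplitz and is described by $2M-1$ numbers, so that uniqueness requires $2M-1\geq N$.

We next compare Theorem~\ref{thm:dense} with the condition $M>\frac45N$ given in \cite{CE}.

\begin{corollary}\label{cor:dense}
Let $\A$ be full spark with $\frac45N<M\leq N$. The map $\R\mapsto\A\R\A^H$ is injective on the matrices whose support satisfies \textbf{P1}--\textbf{P3} if and only if
\begin{equation}\label{eq:exc}
(M,N)\notin\{(5,6),(6,7),(7,8)\}.
\end{equation}
\end{corollary}
\begin{proof}
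Let $L=N-M$, so that $M\geq4L+1$. If $L=0$, then $\A$ is invertible. Theorem~\ref{thm:dense} applies when $M\geq L+7$, which holds if $L\geq2$, and also if $L=1$ and $M\geq8$. Only the three pairs in (\ref{eq:exc}) remain.

For these, let $U=\{1,2,N-1,N\}$ and $V=\{3,\dots,N-2\}$. Write a non zero null vector of $\A$ as $\bu+\bv$, with $\bu$ supported in $U$ and $\bv$ in $V$. Since $\A\bu=-\A\bv$, the non zero matrix
\begin{equation}\label{eq:counter}
\D=\bu\bu^H-\bv\bv^H
\end{equation}
satisfies (\ref{eq:null}). It is supported in $\Omega=(U\times U)\cup(V\times V)$. This set satisfies \textbf{P1}, because $\min(i,N+1-i)$ lies in $\{1,2\}$ for $i\in U$ and in $\{3,4\}$ for $i\in V$.

Let $\Omega_1\subseteq\Omega$ consist of all positions $(i,i)$ and $(i,N+1-i)$, and let $\Omega_2=\Omega\setminus\Omega_1$. Each row and column of $\Omega$ has at most four positions, two of which are in $\Omega_1$. The exceptions are the middle row and column for $N=7$, which have three positions, one of them in $\Omega_1$. Hence both $\Omega_1$ and $\Omega_2$ satisfy \textbf{P1}--\textbf{P3}. Writing $\D=\R_1-\R_2$ with $\R_k$ supported in $\Omega_k$, we obtain two distinct matrices with the same image.
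\end{proof}

These counterexamples concern the class of structured matrices, and we do not claim that they arise from a particular modulation. They also show where the earlier argument needs care. In (\ref{eq:counter}), the product $\A\D=\A\bu(\bu+\bv)^H$ has rank one. For $(M,N)=(7,8)$, the rank estimate used in \cite{CE} for this product, denoted there by $\tilde{\mathbf C}$, would give at least $7/4$. The proof of Theorem~\ref{thm:sparse} does not rely on that estimate, and confirms the main theorem of \cite{CE} with no exceptions.

\section{Conclusion}

In this paper, we revisited the conditions for cyclic spectrum recovery from sub-Nyquist samples. Once the sampling matrix is in systematic form, the theorem of Cohen and Eldar reduces to the count (\ref{eq:count}). The same argument shows that, up to a fixed number of channels, $4/3$ of the Landau rate suffices for sparse signals and half the Nyquist rate suffices for non sparse ones. The factor $1/2$ is optimal for arbitrary full spark matrices, whereas we make no such claim for the factor $4/3$.

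\end{document}
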